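\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\E}{\mathbb{E}}

\title{Pass Optimal Agnostic Continual Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study continual learning of $k$ tasks with bounded memory when the labels are arbitrary and the tasks may contradict one another. We give a boosting algorithm whose error on every task is at most $(1+\alpha)\opt+\epsilon$, where $\opt$ is the best worst-task error in the class. It makes $O(\alpha^{-1}\log(k/\epsilon))$ passes, and its memory is polylogarithmic in $k/\epsilon$. Such a memory bound was previously known for noise-free tasks. We also prove a matching lower bound: for a wide range of memory sizes $M$, the optimal number of passes is $\Theta(\alpha^{-1}\log k/\log M)$. Our predictor is randomized. For deterministic classifiers, we show that the threshold for the approximation factor is exactly $2$.
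\end{abstract}

\section{Introduction}
A continual learner meets $k$ tasks one after another and has to finish with a single predictor that is good on all of them. Its scarce resource is memory, since the data of a task is out of reach once it moves on. Chen, Papadimitriou and Peng~\cite{CPP} formalized this problem in the PAC model, for classes of VC-dimension $d$ over $b$-bit examples. They proved that one pass over the tasks can require memory linear in $k$. They also showed that $O(\log(k/\epsilon))$ passes bring the error on every task down to $\epsilon$ with only $db\cdot\mathrm{polylog}(kd/\epsilon)$ bits.

Their work assumes that one hypothesis is perfect on all $k$ tasks. Here we drop this assumption and compete with $\opt$, the smallest worst-task error of any hypothesis in the class. The obvious solution is to store a sample from every task, which takes $\tilde O(kdb/\epsilon^2)$ bits.

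The algorithm of~\cite{CPP} does not carry over. It is built around driving the error on the uniform mixture of the tasks below $\epsilon/k$, which noise makes impossible. Error $O(\opt)$ on the mixture is achievable, but it allows error of order $k\cdot\opt$ on one task. The closest agnostic results come from multi-distribution learning, which has the same benchmark but counts samples. Nguyen and Zakynthinou~\cite{NZ} reach error $(1+\alpha)\opt+\epsilon$ with a randomized predictor and $(2+\alpha)\opt+\epsilon$ with a deterministic one. Error $\opt+\epsilon$ can be reached in $O(\epsilon^{-2}\log k)$ rounds of sampling~\cite{AHZ,ZZCDL}, or in $\tilde O(\sqrt k)$ rounds~\cite{HMQ}. A round can be carried out in a pass, but these algorithms keep a weight for every task and $\mathrm{poly}(1/\epsilon)$ examples. To our knowledge, it has remained open whether the memory bound of~\cite{CPP} survives noise, and how many passes noise costs.

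We answer both questions. Our starting point is the distributed agnostic boosting algorithm of Chen, Balcan and Chau~\cite{CBC}, which builds on~\cite{BBFM,Kale}. It caps the example weights so that noisy examples cannot dominate, and it moves only a small weighted sample in each of logarithmically many rounds. The cap is cheap to enforce, because the capped weights are determined by a scalar that a threshold search can find~\cite{HW}.

The difficulty is that this method controls the error on one mixture, while we must control $k$ errors and cannot store even one bit per task. We give each task its own scalar, which we call its \emph{level}, and recompute it whenever the task comes around. The level then does a second job: it tells us how much attention the task needs. Examples and tasks are reweighted in the same loop, so their costs in passes add rather than multiply. Our results are as follows.

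\begin{itemize}
\item For any integer $s\ge2$, we reach error $(1+\alpha)\opt+\epsilon$ on every task in $O(\alpha^{-1}(1+\log_s(k/\epsilon)))$ passes. The memory is $db$ times a polynomial in $s$, $1/\alpha$ and logarithmic terms (Theorem~\ref{thm:main}). For constant $s$ and $\alpha$, the passes match the noise-free bound of~\cite{CPP} up to a constant, and the memory and samples match it up to logarithmic factors. The algorithm is efficient given an ordinary empirical risk minimizer.

\item With $M$ bits of memory, $\Theta(\alpha^{-1}\log k/\log M)$ passes are necessary and sufficient, for $M$ ranging from $\mathrm{poly}(db)$ to nearly $k$ (Corollary~\ref{cor:tight}). In particular, error $\opt+\epsilon$ takes $\Theta(\epsilon^{-1}\log k/\log M)$ passes. The lower bounds of~\cite{CPP} apply to one-pass learners or to proper learners. Ours has neither restriction.

\item If the output must be a deterministic classifier, we obtain the factor $2+\alpha$ with the same resources. Any factor below $2$ forces the product of passes and memory to be $\Omega(k)$, even in VC-dimension one (Theorem~\ref{thm:two}).
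\end{itemize}

\section{Problem Setup}
We state the learning goal first, and then the restrictions on memory and access.

\subsection{Agnostic learning of several tasks}
Let $X$ be a finite domain and $b=\lceil\log_2|X|\rceil\ge1$. Let $H\subseteq\{0,1\}^X$ be a known class of VC-dimension at most $d$, where $d\ge1$. The \emph{tasks} are arbitrary distributions $D_1,\dots,D_k$ on $X\times\{0,1\}$. A \emph{predictor} is a function $f:X\to[0,1]$, which labels $x$ by $1$ with probability $f(x)$. It is \emph{deterministic} if its values are in $\{0,1\}$. We write
\[
\err_i(f)=\E_{(x,y)\sim D_i}|f(x)-y|,
\qquad
\opt=\min_{h\in H}\max_{i\in[k]}\err_i(h).
\]
For $\alpha,\epsilon\in(0,1]$, we seek a predictor $f$, not necessarily in $H$, with
\begin{equation}\label{eq:goal}
\max_{i\in[k]}\err_i(f)\le(1+\alpha)\opt+\epsilon .
\end{equation}
The predictor is not told which task a test point comes from.

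\subsection{Extension to the continual setting}
We use the model of~\cite{CPP}. A learner with $c$ passes visits the tasks in the order $1,\dots,k$, and does so $c$ times. While visiting task $i$, it may draw any number of examples from $D_i$, and none from other tasks. It has $M$ bits of memory, and its output must be determined by the final contents of that memory. Our algorithm respects the memory bound at all times. Our lower bounds only use it when the learner leaves a task.

By Sauer's lemma, $|H|\le(|X|+1)^d$, so a hypothesis can be stored as an index of $O(db)$ bits. An \emph{ERM oracle} returns a member of $H$ with the least error on a given weighted sample. If time is not a concern, it can be implemented by trying the indices one at a time.

\medskip\noindent
\textbf{Main goal}. Determine how many passes are needed to achieve~\eqref{eq:goal} with memory much smaller than $k$.

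\section{Continual agnostic boosting}
Until Theorem~\ref{thm:main}, we fix a target error $\eta\in[\epsilon/2,1]$, which serves as a guess for $\opt$. We also fix an integer $s\ge2$ and put
\[
\beta=\frac{\alpha}{30},\qquad
a=\lceil\log_s(1/\eta)\rceil,\qquad
V=a+\lceil\log_s(3k)\rceil,\qquad
T=\lceil V/\beta\rceil .
\]
The algorithm builds predictors $f_1,\dots,f_T$, one per round. We first analyze it without regard to memory, and then implement each round in one pass.

\subsection{Agnostic boosting: idealized version}
Let $\mu_t(x,y)=\sum_{\tau<t}|f_\tau(x)-y|$ count the mistakes made on $(x,y)$ before round $t$. The weight of an example grows by a factor $s$ per mistake until it reaches the cap $1$. Accordingly, define
\[
w(u)=\min\{1,s^{\lfloor u\rfloor+1}\},
\qquad
\psi(u)=\int_{-\infty}^{u}\min\{1,s^{\lfloor v\rfloor}\}\,dv .
\]
Potentials of this shape, first exponential and then linear, come from MadaBoost and smooth boosting~\cite{DW,Servedio}.

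\begin{lemma}\label{lem:psi}
The function $\psi$ is increasing, and $\psi(-a)\le\eta$. For all real $u$ and all $\xi\in[0,1]$,
\[
\text{(i) }\psi(u+\xi)\le\psi(u)+\xi\,w(u),\qquad
\text{(ii) }w(u)\le s^2\psi(u),\qquad
\text{(iii) }u_+\le\psi(u)\le1+u_+ ,
\]
where $u_+=\max\{u,0\}$.
\end{lemma}
\begin{proof}
We have $\psi(j)=s^j/(s-1)$ for integers $j\le0$, and $\psi(u)=u+1/(s-1)$ for $u\ge0$. This gives (iii) and $\psi(-a)\le s^{-a}\le\eta$. On $[u,u+1]$ the integrand is at most $w(u)$, which gives (i). For (ii), let $j=\min\{\lfloor u\rfloor,0\}$. Then $w(u)\le s^{j+1}\le s^2\psi(j)\le s^2\psi(u)$.
\end{proof}

A task at level $\ell$ is forgiven $\ell$ mistakes on each of its examples. Raising the level by one divides its weights by $s$ before they are capped, so the level plays the role of the rescaling factor in the projection step of~\cite{CBC}. The potential of task $i$ at level $\ell$, and the budget of round $t$, are
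\[
\Phi_{i,t}(\ell)=\E_{(x,y)\sim D_i}\,\psi\big(\mu_t(x,y)-\ell\big),
\qquad
B_t=t(1+6\beta)\eta .
\]
The potential decreases to $0$ as $\ell$ grows. We want the lowest level at which it fits the budget. The next definition allows for estimation error.

\begin{definition}
An integer $\ell\ge0$ is a \emph{valid level} for task $i$ in round $t$ if $\Phi_{i,t}(\ell)\le B_t+\beta\eta$, and $\Phi_{i,t}(\ell')>B_t-\beta\eta$ for every integer $0\le\ell'<\ell$.
\end{definition}

Given levels $\ell_{1,t},\dots,\ell_{k,t}$, the weighted error of a predictor $f$ on task $i$ is
\[
e_{i,t}(f)=\E_{(x,y)\sim D_i}\Big[w\big(\mu_t(x,y)-\ell_{i,t}\big)\,|f(x)-y|\Big].
\]
Because of the cap, $e_{i,t}(f)\le\err_i(f)$. Thus the best hypothesis has weighted error at most $\opt$ on every task, however the weights evolve. Task $i$ itself receives weight $s^{\ell_{i,t}}$.

\begin{definition}
A predictor $f$ \emph{misses} task $i$ in round $t$ if $e_{i,t}(f)>(1+4\beta)\eta$. It is a \emph{weak hypothesis} for round $t$ if
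\[
\sum_{i\text{ missed by }f}s^{\ell_{i,t}}\le\frac1{sT}\sum_{i=1}^k s^{\ell_{i,t}} .
\]
\end{definition}

Algorithm~\ref{alg:ideal} combines weak hypotheses by a clipped vote, as in Holenstein's hard-core lemma~\cite{Holenstein}. Here $\clip$ rounds a real number to the nearest point of $[0,1]$. Our analysis of the task weights follows Clarkson's reweighting argument~\cite{Clarkson}, with a large multiplier as in~\cite{AKZ}.

\begin{algorithm}[ht]
\caption{Idealized smooth boosting over tasks}\label{alg:ideal}
\begin{algorithmic}
\FOR{$t=1,\dots,T$}
\STATE 1. Choose any valid level $\ell_{i,t}$ for each task $i$.
\STATE 2. Obtain any weak hypothesis $f_t$ for these levels.
\ENDFOR
\STATE \textbf{Output:} $\displaystyle F(x)=\clip\left(\frac{\sum_{t=1}^Tf_t(x)-V}{T-2V}\right)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ideal}
Let $1\le t\le T+1$. After $t-1$ rounds of Algorithm~\ref{alg:ideal}, every task satisfies
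\begin{equation}\label{eq:inv}
\Phi_{i,t}(V)\le B_t-\beta\eta .
\end{equation}
If all $T$ rounds are completed, then $\max_i\err_i(F)\le(1+10\beta)\eta$.
\end{theorem}

\begin{proof}
We show that a level can rise only when its task is missed, and then only by one. Let $\bar\ell_{i,t}$ be the least integer $\ell\ge0$ with $\Phi_{i,t}(\ell)\le B_t-\beta\eta$. Validity gives $\ell_{i,t}\le\bar\ell_{i,t}$. Since $\mu_1=0$ and $\psi(-a)\le\eta$, we have $\bar\ell_{i,1}\le a$.

If $f_t$ does not miss task $i$, then Lemma~\ref{lem:psi}(i) gives
\[
\Phi_{i,t+1}(\ell_{i,t})\le\Phi_{i,t}(\ell_{i,t})+e_{i,t}(f_t)
\le B_t+\beta\eta+(1+4\beta)\eta=B_{t+1}-\beta\eta .
\]
Hence $\bar\ell_{i,t+1}\le\ell_{i,t}$. For any task, missed or not, $\mu_{t+1}\le\mu_t+1$ gives
\[
\Phi_{i,t+1}(\ell_{i,t}+1)\le\Phi_{i,t}(\ell_{i,t})\le B_t+\beta\eta\le B_{t+1}-\beta\eta .
\]
Hence $\bar\ell_{i,t+1}\le\ell_{i,t}+1$. As $f_t$ is a weak hypothesis,
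\[
\sum_i s^{\bar\ell_{i,t+1}}
\le\Big(1+\frac{s-1}{sT}\Big)\sum_i s^{\ell_{i,t}}
\le\Big(1+\frac1T\Big)\sum_i s^{\bar\ell_{i,t}} .
\]
So for $t\le T+1$ we have $\sum_i s^{\bar\ell_{i,t}}\le 3ks^a\le s^V$. Therefore $\bar\ell_{i,t}\le V$ for every $i$, which is~\eqref{eq:inv}.

For either label $y$, the definition of $F$ gives
\[
|F(x)-y|=\clip\left(\frac{\mu_{T+1}(x,y)-V}{T-2V}\right).
\]
By Lemma~\ref{lem:psi}(iii) and~\eqref{eq:inv},
\[
\err_i(F)\le\frac{\Phi_{i,T+1}(V)}{T-2V}
\le\frac{T+1}{T-2V}(1+6\beta)\eta
\le\frac{(1+\beta)(1+6\beta)}{1-2\beta}\,\eta
\le(1+10\beta)\eta .
\]
The last two steps use $1\le V\le\beta T$ and $\beta\le1/26$.
\end{proof}

The proof does not require the levels chosen in different rounds to be consistent with each other. This is why the learner can afford to forget them.

\subsection{Agnostic boosting: continual version}
We now carry out both steps of a round in a single pass. Let $\Lambda=\lceil C\ln(skd/(\alpha\epsilon\delta))\rceil$, where $\delta\in(0,1)$ is the allowed failure probability and $C$ is a large absolute constant. Set
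\[
n_0=\Big\lceil\frac{6T^2\Lambda}{\beta^2\eta}\Big\rceil,\quad
n=\Big\lceil\frac{3\Lambda}{\beta^2\eta}\Big\rceil,\quad
G=4s^2Tn\eta,\quad
K=\Big\lceil\Big(\frac{4s^2T}{\beta}\Big)^2\Lambda\Big\rceil,\quad
m=16sTdK\Lambda .
\]
These numbers are polynomial in $skd\Lambda/(\alpha\epsilon)$. So for large enough $C$,
\begin{equation}\label{eq:Lambda}
\ln(2mn+1)\le\Lambda,
\qquad
k(V+1)+km+m+1\le e^{\Lambda/2}.
\end{equation}

Step 1 is local to a task. The stored predictors determine $\mu_t$, so the learner can estimate $\Phi_{i,t}(0),\dots,\Phi_{i,t}(V)$ with $V+1$ counters.

For step 2, a \emph{batch from task $i$} is obtained by drawing $n$ examples from $D_i$ and keeping each one independently with probability $w(\mu_t(x,y)-\ell_{i,t})$. For a batch $S$, let
\[
\loss(f,S)=\sum_{(x,y)\in S}|f(x)-y| .
\]
For fixed $f$, this is a sum of $n$ independent variables in $[0,1]$, each with mean $e_{i,t}(f)$. Although $n$ grows like $1/\eta$, few examples are kept, because at a valid level the expected weight is $O(s^2T\eta)$. The learner uses reservoir sampling to collect $m$ batches from tasks chosen in proportion to their weights. It then finds a predictor that is good on all of them by playing Hedge against the ERM oracle~\cite{FS}. Algorithm~\ref{alg:pass} gives the details.

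\begin{algorithm}[ht]
\caption{Round $t$ in one pass}\label{alg:pass}
\begin{algorithmic}
\STATE \textbf{Memory:} the predictors $f_1,\dots,f_{t-1}$; $m$ empty slots; a counter $Z=0$.
\FOR{$i=1,\dots,k$}
\STATE Draw $n_0$ examples one at a time, and compute the empirical means $\hat\Phi_{i,t}(\ell)$ for $\ell=0,\dots,V$.
\STATE Let $\ell_{i,t}$ be the least $\ell$ with $\hat\Phi_{i,t}(\ell)\le B_t$. Abort if there is none.
\STATE Add $s^{\ell_{i,t}}$ to $Z$.
\STATE Overwrite each slot, independently with probability $s^{\ell_{i,t}}/Z$, by its own fresh batch from task $i$.
\STATE Abort as soon as a batch exceeds $G$ examples.
\ENDFOR
\STATE Let $S_1,\dots,S_m$ be the stored batches.
\FOR{$r=1,\dots,K$}
\STATE Let $p_r$ be the Hedge distribution on $[m]$, where index $j$ has gained $\sum_{r'<r}\loss(h_{r'},S_j)$ so far.
\STATE Call the ERM oracle to find $h_r\in H$ minimizing $\sum_jp_r(j)\loss(h,S_j)$.
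\ENDFOR
\STATE Let $f_t=\frac1K\sum_rh_r$. Abort if $\loss(f_t,S_j)>(1+2\beta)n\eta$ for some $j$.
\STATE \textbf{Output:} $f_t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pass}
Fix $t\le T$ and predictors $f_1,\dots,f_{t-1}$ such that~\eqref{eq:inv} holds for every task. With probability at least $1-e^{-\Lambda/2}$, both of the following hold for Algorithm~\ref{alg:pass}.
\begin{enumerate}
\item[(a)] If it does not abort, then its levels are valid and $f_t$ is a weak hypothesis for them.
\item[(b)] If $\eta\ge\opt$, then it does not abort.
\end{enumerate}
\end{theorem}

The proof treats a whole batch as one random example and applies standard sampling bounds. It is in the appendix. Part (a) holds even when the guess $\eta$ is too small, so the learner can try all guesses at once and trust any that survives. This is Algorithm~\ref{alg:full}.

\begin{algorithm}[ht]
\caption{Continual agnostic boosting}\label{alg:full}
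\begin{algorithmic}
\STATE Start one copy of Algorithm~\ref{alg:ideal} for each distinct value $\eta=\min\{1,(1+\beta)^j\epsilon/2\}$, $j\ge0$.
\STATE Run the copies during the same passes, implementing every round by Algorithm~\ref{alg:pass}.
\STATE \textbf{Output:} the predictor $F$ of the copy with the least $\eta$ that did not abort (the constant $0$ if all abort).
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $L=\log_2(2kd/(\epsilon\delta))$. Algorithm~\ref{alg:full} achieves~\eqref{eq:goal} with probability at least $1-\delta$. It uses
\[
O\Big(\frac{1+\log_s(k/\epsilon)}{\alpha}\Big)\text{ passes}
\qquad\text{and}\qquad
db\,(sL/\alpha)^{O(1)}\text{ bits of memory}.
\]
It draws $\frac{k+d}{\epsilon}(sL/\alpha)^{O(1)}$ examples in expectation and makes $(sL/\alpha)^{O(1)}$ oracle calls. Within the same bounds, one can output a deterministic classifier with error at most $(2+\alpha)\opt+\epsilon$ on every task.
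\end{theorem}

\begin{proof}
There are $O(\beta^{-1}\log(2/\epsilon))$ copies. Each has $T=O(\alpha^{-1}(1+\log_s(k/\epsilon)))$ rounds, which gives the number of passes. For large $C$, the total number of rounds over all copies is at most $\delta e^{\Lambda/2}$.

Apply Theorem~\ref{thm:pass} to the rounds of each copy in order. As long as its conclusion has held so far and the copy has not aborted, Theorem~\ref{thm:ideal} supplies~\eqref{eq:inv} for the next round. So with probability at least $1-\delta$, every surviving copy has worst-task error at most $(1+10\beta)\eta$, and every copy with $\eta\ge\opt$ survives. The least guess that is at least $\opt$ is at most $\max\{\epsilon/2,(1+\beta)\opt\}$. The output therefore has worst-task error at most
\[
(1+10\beta)\max\{\epsilon/2,(1+\beta)\opt\}\le\max\{\epsilon,(1+\alpha)\opt\}.
\]

We turn to the resources. Since $n\eta\le3\Lambda/\beta^2+1$, each of $\Lambda,T,K,G$ and $m/d$ is at most $(sL/\alpha)^{O(1)}$, and so is the number of copies. A copy stores $TK$ hypotheses of $O(db)$ bits and $O(mG)$ examples of $b+1$ bits. The values of $\psi$ that occur are multiples of $1/(K(s-1)s^V)$, so each counter has $O(\Lambda)$ bits. The appendix shows that $O(\Lambda)$ bits per Hedge weight also suffice. This proves the memory bound. A copy makes at most $TK$ oracle calls.

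In one pass, $Z$ grows from at least $1$ to at most $ks^V$. After the first task, the probability of overwriting a slot is at most the increase in $\ln Z$. Hence a slot is written at most $1+\ln(ks^V)=O(\Lambda)$ times in expectation. A copy therefore draws $O(kn_0+mn\Lambda)$ examples per pass in expectation, which proves the sample bound.

Finally, the classifier $\mathbf 1[F(x)\ge1/2]$ errs on $(x,y)$ only if $|F(x)-y|\ge1/2$. Its error on each task is thus at most twice that of $F$. Running the algorithm with $\alpha/2$ and $\epsilon/2$ proves the last claim.
\end{proof}

\section{Lower bounds}
We show that the number of passes in Theorem~\ref{thm:main} is optimal, and that the factor $2$ is necessary for deterministic classifiers. Both proofs turn directed reachability into a learning problem.

\subsection{Reduction setup}
Consider a directed graph with one source and some sinks. Let $X$ consist of its vertices and an extra point $\bot$. We create the following tasks.
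\begin{itemize}
\item For the source $u$, the point mass on $(u,1)$. For each sink $v$, the point mass on $(v,0)$.
\item For each edge $u\to v$, the distribution with mass $1/8$ on $(u,0)$, mass $1/8$ on $(v,1)$, and mass $3/4$ on $(\bot,0)$.
\item As many copies of the point mass on $(\bot,0)$ as are needed to reach $k$ tasks.
\end{itemize}

\begin{lemma}\label{lem:graph}
These tasks have the following properties.
\begin{enumerate}
\item[(a)] Suppose a vertex set contains the source, contains no sink, and has no outgoing edge. Then its indicator has error at most $1/8$ on every task.
\item[(b)] Suppose a sink is reachable from the source by a path of $P$ edges. If $\alpha\le1/10$ and $P\alpha\le1/5$, then every predictor has error greater than $(1+2\alpha)/8$ on some task.
\item[(c)] Suppose a sink is reachable from the source. Then every deterministic classifier has error at least $1/4$ on some task.
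\end{enumerate}
\end{lemma}

\begin{proof}
The error of $f$ on the task of $u\to v$ is $(1+f(u)-f(v))/8+3f(\bot)/4$. In (a), $f(\bot)=0$ and $f$ never decreases along an edge, and $f$ is correct on all point masses.

For (b), suppose all errors are at most $(1+2\alpha)/8\le0.15$. Then $f$ is at least $0.85$ at the source and at most $0.15$ at each sink. But it decreases by at most $2\alpha$ along an edge, and so by at most $0.4$ along the path. This is a contradiction.

For (c), a deterministic classifier that is correct at the source and at the sinks drops from $1$ to $0$ along some edge of the path. Its error on the task of that edge is at least $1/4$.
\end{proof}

Now split the edges between Alice and Bob. Put Alice's edge tasks and all the point masses first, and Bob's edge tasks last. The two can simulate a $c$-pass learner by sending its memory back and forth, which takes $2c-1$ messages. Bob then knows the output. He checks whether its error is at most a given threshold on all of his tasks, and sends the memory and his verdict to Alice. She checks her own tasks and announces whether all checks succeeded. We call this the \emph{checking protocol}. It has $2c+1$ messages of at most $M+1$ bits each.

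\subsection{Randomized predictors}
In pointer chasing, Alice holds $g_A:[N]\to[N]$ and Bob holds $g_B:[N]\to[N]$, where $N$ is even. Starting from $z_0=1$, let $z_i=g_A(z_{i-1})$ for odd $i$, and $z_i=g_B(z_{i-1})$ for even $i$. We use the following bound of Yehudayoff, which sharpens that of Nisan and Wigderson~\cite{NW}.

\begin{lemma}[\cite{Yehudayoff}]\label{lem:pc}
There is an absolute constant $C_0\ge1$ such that any randomized protocol that has at most $q-2$ messages, and computes the parity of $z_q$ with error probability at most $1/3$, communicates at least $N/(C_0q)-C_0q\log_2N$ bits.
\end{lemma}

Pointer chasing is also used in~\cite{CPP}, where the pointers are decoded from a proper hypothesis. Lemma~\ref{lem:graph}(b) handles arbitrary predictors, but only for paths of length $O(1/\alpha)$. Using one edge per pointer would thus prove a bound of just $\Omega(1/\alpha)$ passes. To gain the logarithmic factor, we pack many pointers into two edges. We classify pointer sequences by their first deviation from the true one, an idea related to the round lower bounds for medians and planar separation in~\cite{CCM,KLMY,AKZ}.

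\begin{theorem}\label{thm:lower}
There is an absolute constant $C_1$ for which the following holds. Let $k\ge2$, $\alpha\le1/10$, $\epsilon\le\alpha/8$, $Q=\alpha^{-1}\log_2k$, and $1\le M\le k/(C_1Q^4)$. There is a class of VC-dimension at most $Q$, on at most $k^2$ points, such that every learner with $M$ bits of memory that achieves~\eqref{eq:goal} with probability at least $2/3$ makes
\[
\Omega\left(\frac{\log k}{\alpha\log(MQ)}\right)
\]
passes.
\end{theorem}

\begin{proof}
Let $C_2=C_0(C_0+1)$ and $C_1=16C_2$, and put
\[
R=\Big\lfloor\frac1{10\alpha}\Big\rfloor,\qquad
N=2\lceil C_2Q^3M\rceil,\qquad
r=\Big\lfloor\log_N\frac{k}{4R}\Big\rfloor,\qquad
q=2Rr .
\]
Then $R\ge1/(20\alpha)$. Also $4RN\le16C_2Q^4M\le k$, so $r\ge1$. Since $4R\le N$, we have $k<N^{r+2}\le N^{3r}$, and so $r\ge\frac13\log_Nk$. Finally, $q\le q\log_2N\le2R\log_2k\le Q/5$.

\emph{The graph.} There are \emph{junctions} $(j,u)$ for $0\le j\le R$ and $u\in[N]$. There are \emph{segments} $\langle j,y\rangle$ for $1\le j\le R$ and $y\in[N]^{2r-1}$. The source is $(0,1)$, and the sinks are the junctions $(R,u)$ with $u$ odd. The edges are as follows.
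\begin{itemize}
\item Alice has $(j-1,u)\to\langle j,y\rangle$ if $y_1=g_A(u)$ and $y_i=g_A(y_{i-1})$ for every odd $i\ge3$.
\item Bob has $\langle j,y\rangle\to(j,g_B(y_{2r-1}))$ if $y_i=g_B(y_{i-1})$ for every even $i$.
\end{itemize}
For each $j$, an edge of Alice is specified by $u$ and the even coordinates of $y$, and an edge of Bob by the odd coordinates. So each player has exactly $RN^r$ edges. Before padding, there are $2RN^r+1+N/2\le4RN^r\le k$ tasks. The domain has $(R+1)N+RN^{2r-1}+1\le k^2$ points.

\emph{The class.} Let $z=(z_0,\dots,z_q)$ be any sequence over $[N]$ with $z_0=1$. Write
\[
z^{(j)}=(z_{2r(j-1)+1},\dots,z_{2rj-1}) .
\]
Let $U_z$ contain the junctions $(j,z_{2rj})$ for $0\le j\le R$. Let it also contain each segment $\langle j,y\rangle$ such that either $y=z^{(j)}$, or the first coordinate at which $y$ differs from $z^{(j)}$ is even. The class $H$ consists of the indicators of all the sets $U_z$. It does not depend on $g_A$ or $g_B$, and its VC-dimension is at most $\log_2|H|\le q\log_2N\le Q$.

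\emph{No edge leaves the true set.} From now on, let $z$ be the true pointer sequence. Take an edge of Alice from $(j-1,z_{2r(j-1)})$ to $\langle j,y\rangle$. If $y$ agrees with $z^{(j)}$ before an odd coordinate $i$, then it also agrees at $i$, because both values are obtained by applying $g_A$ to the same element. Hence the first difference, if there is one, is even, and $\langle j,y\rangle\in U_z$.

Next take an edge of Bob out of a segment $\langle j,y\rangle\in U_z$. The same argument with $g_B$ shows that the first difference cannot be even. So $y=z^{(j)}$, and the edge leads to $(j,z_{2rj})\in U_z$.

\emph{The protocol.} If $z_q$ is even, then $U_z$ contains the source and no sink. Lemma~\ref{lem:graph}(a) gives $\opt\le1/8$. With probability at least $2/3$, the learner then has error at most $(1+\alpha)/8+\epsilon\le(1+2\alpha)/8$ on every task. If $z_q$ is odd, then the edges
\[
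(j-1,z_{2r(j-1)})\to\langle j,z^{(j)}\rangle\to(j,z_{2rj}),\qquad j=1,\dots,R,
\]
form a path of length $2R\le1/(5\alpha)$ from the source to a sink. By Lemma~\ref{lem:graph}(b), no predictor has error at most $(1+2\alpha)/8$ on every task. The checking protocol with this threshold therefore computes the parity of $z_q$ with error probability at most $1/3$.

Suppose the learner makes $c\le Rr-2$ passes. Then the protocol has at most $q-3$ messages and communicates at most $q(M+1)\le QM$ bits. But Lemma~\ref{lem:pc} requires at least
\[
\frac{N}{C_0Q}-C_0Q\ \ge\ 2(C_0+1)Q^2M-C_0Q\ >\ QM
\]
bits. Hence $c\ge\max\{1,Rr-1\}\ge Rr/2\ge\log_Nk/(120\alpha)$. Since $\log N=O(\log(MQ))$, the theorem follows.
\end{proof}

\begin{corollary}\label{cor:tight}
There is an absolute constant $C_3$ for which the following holds. Let $\alpha\le1/10$, $1/k\le\epsilon\le\alpha/8$ and $Q=\alpha^{-1}\log_2k$. Let $d\ge Q$, $b\ge\lceil2\log_2k\rceil$, and $(db)^{C_3}\le M\le k/(C_1Q^4)$. Consider all classes of VC-dimension at most $d$ over examples of at most $b$ bits. In the worst case over these classes, the optimal number of passes for achieving~\eqref{eq:goal} with probability $2/3$ and $M$ bits of memory is
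\[
\Theta\left(\frac{\log k}{\alpha\log M}\right).
\]
If the conditions hold with $\alpha=8\epsilon$, the optimal number of passes for error $\opt+\epsilon$ is $\Theta(\log k/(\epsilon\log M))$.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}, since $Q\le M$. For the upper bound, write the memory in Theorem~\ref{thm:main} as at most $db(sL/\alpha)^{\kappa}$ for an absolute constant $\kappa$, and take $s=\lfloor M^{1/(2\kappa)}\rfloor$. Here $L/\alpha=O(d^2)$. So for large $C_3$ we have $s\ge2$ and the memory is at most $M$. Since $1/\epsilon\le k$ and $M\le k$, we have $1+\log_s(k/\epsilon)=O(\log k/\log M)$.

For the last claim, error $\opt+\epsilon$ implies~\eqref{eq:goal} with $\alpha=8\epsilon$, which gives the lower bound. For the upper bound, use Theorem~\ref{thm:main} with both accuracy parameters equal to $\epsilon/2$, and note that $\opt\le1$.
\end{proof}

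\subsection{Deterministic classifiers}
A randomized predictor can descend gradually along a long path, while a deterministic classifier must cut it at one edge. Finding a safe edge to cut is as hard as set disjointness. Disjointness was used for two-party agnostic learning in~\cite{KLMY}. A computational barrier to deterministic multi-distribution learning appears in~\cite{LMZ}.

\begin{theorem}\label{thm:two}
Let $\rho\ge1$ and $\rho+8\epsilon<2$. For every $k\ge6$, there is a class of VC-dimension one, on at most $k$ points, with the following property. Suppose a learner with $c$ passes and $M\ge1$ bits of memory outputs, with probability at least $2/3$, a deterministic classifier whose error on every task is at most $\rho\cdot\opt+\epsilon$. Then $cM=\Omega(k)$.
\end{theorem}

\begin{proof}
Let $N=\lfloor k/2\rfloor-1$. The vertices are $0,\dots,N$, with source $0$ and sink $N$. The class consists of the indicators of $\{0,\dots,z-1\}$ for $z\in[N]$. These sets are nested, so the VC-dimension is one.

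Alice has a set $A\subseteq[N]$, and Bob has a set $B\subseteq[N]$. Each creates $N$ tasks. Alice's $i$-th task is the task of the edge $i-1\to i$ if $i\notin A$, and the point mass on $(\bot,0)$ otherwise. Bob does the same with $B$. The source, sink and padding tasks go to Alice.

If some $z$ lies in $A\cap B$, then no edge leaves $\{0,\dots,z-1\}$. So $\opt\le1/8$, and the learner has error at most $\rho/8+\epsilon<1/4$ on every task with probability at least $2/3$. If $A\cap B=\emptyset$, then every edge of the path is present. By Lemma~\ref{lem:graph}(c), the learner has error at least $1/4$ on some task. The checking protocol thus decides disjointness with $O(cM)$ bits. Randomized protocols for disjointness need $\Omega(N)$ bits, with any number of messages~\cite{KS,Razborov}.
\end{proof}

\section{Conclusions}
Capped boosting, with one recomputed level per task, makes continual learning tolerate arbitrary noise in polylogarithmic memory. The price of a factor $1+\alpha$ is a factor $1/\alpha$ in the number of passes, and no algorithm can avoid it. For deterministic classifiers, every factor above $2$ is achievable with few passes and small memory, and no factor below $2$ is.

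Three questions remain. Our bounds match when $\epsilon\ge1/k$. For far smaller $\epsilon$, must the term $\log(1/\epsilon)$ also be multiplied by $1/\alpha$? The VC-dimension of our hard class is allowed to grow with $1/\alpha$. Are fewer passes enough when it is constant? Finally, Theorem~\ref{thm:lower} concerns factors close to $1$. Does a deterministic classifier with factor $2+\alpha$ need a number of passes proportional to $1/\alpha$?

\appendix
\section{Proof of Theorem~\ref{thm:pass}}
We use three standard facts.

\begin{itemize}
\item \emph{Chernoff bounds.} Let $\bar Y$ be the average of $n'$ independent copies of $Y\in[0,U]$, and let $0<\Delta\le\nu$. If $\E Y\le\nu$, then $\Pr[\bar Y\ge\nu+\Delta]\le\exp(-n'\Delta^2/(3U\nu))$. If $\E Y\ge\nu$, the same bound holds for $\Pr[\bar Y\le\nu-\Delta]$.

\item \emph{The $\epsilon$-net bound}~\cite{BEHW}. Suppose a finite family of events induces at most $\Pi$ patterns on any $2m$ points, and let $m\ge8/p$. Draw $m$ independent points. The probability that some event of probability greater than $p$ contains none of them is at most $2\Pi\,2^{-pm/2}$.

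\item \emph{Hedge}~\cite[Theorem 2.2]{CL}. With $m$ experts, $K$ rounds, gains in $[0,G]$ and learning rate $G^{-1}\sqrt{8\ln m/K}$, the regret of Hedge is at most $G\sqrt{(K\ln m)/2}$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:pass}]
For the analysis, let the pass continue after an oversized batch. We bound the probability of such a batch separately.

\emph{Levels.} Since $\mu_t\le t-1$, Lemma~\ref{lem:psi}(iii) gives $\psi(\mu_t-\ell)\in[0,T]$. Also $B_t+\beta\eta\le2T\eta$. Apply the Chernoff bounds with $U=T$, $\Delta=\beta\eta$ and $\nu=B_t\mp\beta\eta$. For each $i$ and each $0\le\ell\le V$, the implications
\[
\Phi_{i,t}(\ell)\le B_t-\beta\eta\ \Rightarrow\ \hat\Phi_{i,t}(\ell)\le B_t,
\qquad
\Phi_{i,t}(\ell)>B_t+\beta\eta\ \Rightarrow\ \hat\Phi_{i,t}(\ell)>B_t
\]
hold except with probability $\exp(-n_0\beta^2\eta/(6T^2))\le e^{-\Lambda}$. When they all hold, \eqref{eq:inv} ensures that every task receives a level, and these levels are valid.

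The levels are computed from examples that are independent of the batches and of the overwriting coins. Condition on valid levels from now on. By the usual telescoping product for reservoir sampling, a slot ends with a batch from task $i$ with probability $s^{\ell_{i,t}}/\sum_js^{\ell_{j,t}}$. So $S_1,\dots,S_m$ are independent draws from one distribution $\mathcal D$, which picks a task in proportion to its weight and then draws a batch from it.

\emph{Batch sizes.} By Lemma~\ref{lem:psi}(ii) and validity, an example from task $i$ is kept with probability at most $s^2\Phi_{i,t}(\ell_{i,t})\le2s^2T\eta$. Apply the Chernoff bound with $\nu=\Delta=2s^2T\eta$. A batch exceeds $G$ examples with probability at most $\exp(-2s^2Tn\eta/3)\le e^{-\Lambda}$. At most $km$ batches are drawn.

\emph{The final check succeeds if $\eta\ge\opt$.} Let $h^*$ attain $\opt$. The cap gives $e_{i,t}(h^*)\le\eta$ for every $i$. So for each $j$, we have $\loss(h^*,S_j)\le(1+\beta)n\eta$ except with probability $\exp(-\beta^2n\eta/3)\le e^{-\Lambda}$. Suppose this holds for all $j$, and that no batch is oversized. Then every oracle answer satisfies $\sum_jp_r(j)\loss(h_r,S_j)\le(1+\beta)n\eta$. The regret bound and $\ln m\le\Lambda$ give
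\[
\max_j\loss(f_t,S_j)
\le(1+\beta)n\eta+G\sqrt{\frac{\ln m}{2K}}
\le\Big(1+\beta+\frac{\beta}{\sqrt2}\Big)n\eta .
\]
We may give the oracle a rounded version of $p_r$, within total variation distance $\beta/(40s^2T)$. This takes $O(\Lambda)$ bits per weight and adds at most $\beta n\eta/10$ to the bound. The total remains below $(1+2\beta)n\eta$, so the check succeeds.

\emph{A predictor that passes the check is a weak hypothesis.} For each average $f$ of $K$ members of $H$, consider the event
\[
E_f=\{S:\loss(f,S)>(1+2\beta)n\eta\}.
\]
Any $2m$ batches contain at most $2mn$ points. By Sauer's lemma, $H$ labels these points in at most $(2mn+1)^d$ ways. So by~\eqref{eq:Lambda}, the events $E_f$ induce at most $(2mn+1)^{dK}\le e^{dK\Lambda}$ patterns. Apply the $\epsilon$-net bound with $p=1/(2sT)$, for which $pm/2=4dK\Lambda$. Except with probability
\[
2e^{dK\Lambda}2^{-4dK\Lambda}\le e^{-\Lambda},
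\]
every $f$ that passes the check satisfies $\mathcal D(E_f)\le1/(2sT)$.

Now suppose $f$ misses task $i$. Apply the lower Chernoff bound with $\nu=(1+4\beta)\eta$ and $\Delta=2\beta\eta$. A fresh batch from task $i$ lies in $E_f$ with probability at least $1-e^{-\Lambda}\ge1/2$. The missed tasks therefore carry at most a fraction $2\mathcal D(E_f)\le1/(sT)$ of the total task weight. So $f$ is a weak hypothesis.

The failure probabilities above add up to at most $(k(V+1)+km+m+1)e^{-\Lambda}$, which is at most $e^{-\Lambda/2}$ by~\eqref{eq:Lambda}. Outside these failures, both (a) and (b) hold.
\end{proof}

\end{document}
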